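# The Convergence of a Half-Step Ben-Israel Iteration to the Minimum Norm Solution of Least Squares Problems with Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** To obtain the minimum norm solution of $\min\|F(x)\|$, Boggs proposed adding the correction $-Q(x)x$ to the Ben-Israel step, where $Q(x)$ projects onto the null space of $F'(x)$. He left the nonlinear case open. We treat $C^3$ problems of constant rank whose connected solution set $Z$ is a closed orbit of a matrix group stable under transposition, the group accounting for the whole null space. The group need not be known. We prove that a point of $Z$ where $Q(x)x$ is small, relative to local bounds on $Q'$ and $Q''$, lies within $4\|Q(x)x\|$ of a point of least norm on all of $Z$. The constants depend on neither the dimension nor the group. For zero residual and a start near $Z$, a relaxed form of the iteration, with relaxation factor eventually $1/2$, then finds such a point to relative accuracy $\epsilon$ in $O(\kappa^5+\log\log(1/\epsilon))$ steps, where $\kappa$ is a condition number. Without the symmetry, exponentially many evaluations can be necessary even for bounded $\kappa$.

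**I. Introduction.** Many models that are fitted by least squares contain more parameters than the data can determine. Let $F:D\subset\mathbb R^n\to\mathbb R^m$, and call $x$ a least squares solution if $F'(x)^TF(x)=0$. When $F'$ is rank deficient, such a point may be sought by the Ben-Israel iteration [2],

$$(1.1)\qquad x_{k+1}=x_k-G(x_k),\qquad G(x)=F'(x)^+F(x),$$

where $F'(x)^+$ is the Moore-Penrose inverse. Boggs [3] analyzed (1.1) by Lyapunov's method, assuming constant rank and a bounded solution set. He observed that it need not select the point of least norm from a connected set $Z$ of solutions.

His remedy was to take the minimum norm solution of the linearized problem as the next iterate. Put

$$P(x)=F'(x)^+F'(x),\qquad Q(x)=I-P(x),\qquad q(x)=Q(x)x.$$

The proposal is then the case $\beta_k=1$ of

$$(1.2)\qquad x_{k+1}=x_k-G(x_k)-\beta_k\,q(x_k).$$

It solves linear problems in one step. Its behavior on nonlinear problems is the question with which [3] ends.

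Iterations of this kind have since been studied by Eriksson, Wedin, Gulliksson and Söderkvist [8], by Campbell, Kunkel and Bobinyec [5], and, with the factor $\beta_k$, by Pes and Rodriguez [16]. The convergence results known to us are local. The rate is in general linear, because (1.2) ignores the curvature of $Z$. For matrix factorization, the choices $\beta_k=0,\frac12,1$ are the three variants considered by Zilber and Nadler [18], whose theorems concern local convergence of the product of the factors.

We consider a common source of rank deficiency, a redundant parametrization. For example, $F(U,W)=\mathcal A(UW^T)-y$ is unchanged by $(U,W)\mapsto(UT,WT^{-T})$. Tensor decompositions and state space models have similar symmetries. In these examples the symmetry group contains the transpose of each of its elements. If there is no other degeneracy, $Z$ is an orbit of the group, and it is usually unbounded.

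On such an orbit, every stationary point of the norm is a global minimizer. This is the theorem of Kempf and Ness [13], extended to real groups by Richardson and Slodowy [17]; see Helmke and Moore [11] for numerical applications. To count iterations, however, one needs a statement about *nearly* stationary points. Bürgisser, Franks, Garg, Oliveira, Walter and Wigderson [4] prove one in terms of the weight margin of the group action, which can be exponentially small [9]. Their algorithms, and the interior point methods of [12], require the group explicitly and have costs that depend on this margin or on a distance in the group.

Our main result, Theorem 2.6, is a quantitative Kempf-Ness theorem in which no property of the group enters the constants. Suppose $Z$ is closed and, near a point $z\in Z$, we have $\|x\|\le2R$, $\|Q'\|\le\kappa/R$ and $\|Q''\|\le\kappa^2/R^2$, with $\kappa\ge1$. If $\|q(z)\|\le R/(80\kappa^2)$, then a global minimizer of the norm on $Z$ lies within $4\|q(z)\|$ of $z$.

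Section 2 proves this. Section 3 applies the theory to the iteration, with three results.

- If $F$ is invariant, and a closed sublevel set is bounded up to the symmetry, a damped form of Boggs's iteration has only minimum norm limit points (Theorem 3.1).
- From a start near $Z$, and for zero residual, (1.2) needs $O(\kappa^5+\log\log(1/\epsilon))$ steps. The correct final value of $\beta_k$ is $\frac12$. For small residuals, $\log$ replaces $\log\log$ (Theorem 3.3).
- If the symmetry alone is dropped, every method can be forced to use a number of evaluations exponential in $n$ (Theorem 3.4).

**II. Stability on the Solution Set.** Throughout, $D$ is open, $F$ is of class $C^3$, and $F'$ has constant rank on $D$. Then $P,Q,G,q$ are of class $C^2$ (see [10]). We write $Q'[v]$ for the derivative in the direction $v$, and we use Euclidean norms and the associated operator norms. From $Q^2=Q$ we have $QQ'[v]Q=0$.

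A *leaf* is a connected component of a level set of $F$. By the rank theorem, a leaf $Z$ is a submanifold with tangent space $T_z=\operatorname{Null}F'(z)$. On $Z$, the function $\frac12\|z\|^2$ has gradient $q$ and Hessian

$$B=Qq'Q.$$

In particular $B(z)$ is symmetric. On a leaf of least squares solutions, the continuous analogue of (1.2) is, up to the time scale,

$$(2.1)\qquad z'=-q(z).$$

If $w$ is a tangent vector field, differentiating $Qw=w$ gives

$$(2.2)\qquad Pw'[v]=Q'[v]w,\qquad v\in T_z.$$

*Definition 2.1.* A leaf $Z$ is *self-adjoint* if it is closed in $\mathbb R^n$ and there is a linear space $\mathfrak g$ of $n\times n$ matrices, closed under transposition, such that

$$T_z=\mathfrak gz=\{Xz:X\in\mathfrak g\}\quad\text{for all }z\in Z.$$

We write $\mathfrak p$ and $\mathfrak k$ for the symmetric and skew members of $\mathfrak g$, so that $T_z=\mathfrak pz+\mathfrak kz$.

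For an orbit, $\mathfrak g$ is the Lie algebra of the group. In the factorization example it consists of the maps $(U,W)\mapsto(UX,-WX^T)$. The definition holds there if $U$ and $W$ have full column rank $r$ and $\mathcal A$ is injective on the tangent space to the rank $r$ matrices at $UW^T$.

We begin with two identities.

**LEMMA 2.2.** *Let $Z$ be self-adjoint, and let $X\in\mathfrak g$ satisfy $X^T=\sigma X$, where $\sigma=\pm1$. At $z\in Z$ put $u=Xz$ and $A=QXQ$. Then, on $T_z$,*

$$(2.3)\qquad (B-(1+\sigma)I)u=-\sigma Aq,$$

$$(2.4)\qquad (B-(1+\sigma)I)A+\sigma AB=E,\qquad \|E\|\le\big(2\|Q'\|^2\|q\|+\|B'\|\big)\|u\|.$$

*Proof.* Since $Xz$ is tangent, $\langle Xz,q(z)\rangle=\langle Xz,z\rangle$ on $Z$. Differentiating along $v\in T_z$ gives

$$\sigma\langle v,Aq\rangle+\langle u,Bv\rangle=(1+\sigma)\langle u,v\rangle,$$

which is (2.3). Now differentiate (2.3) along $v$ and multiply by $Q$. Since $u'[v]=Xv$, $BXv=BAv$ and $Aq'v=ABv$, we obtain the identity in (2.4) with

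$$Ev=-\sigma QA'[v]q-QB'[v]u.$$

By (2.2), $PXv=Q'[v]u$ for tangent $v$. Hence $\|PXQ\|\le\|Q'\|\|u\|$, and by transposition the same bound holds for $QXP$. Finally,

$$QA'[v]Q=QQ'[v]\,(PXQ)+(QXP)\,Q'[v]Q.$$

Since $q=Qq$, the bound on $E$ follows. ∎

The bound on $E$ involves $\|Xz\|$ but not $\|X\|$, which may be far larger. This is why the group will disappear from our estimates. It is analogous to the classical fact that the second derivatives of a Killing field are determined by the field and the curvature [14].

The next lemma is the Kempf-Ness theorem in the present setting. We include a proof by stability.

**LEMMA 2.3.** *Let $Z$ be self-adjoint, and let $M=\{z\in Z:q(z)=0\}$. At $z\in M$, $B$ equals $2I$ on $\mathfrak pz$ and $0$ on $\mathfrak kz$. The set $M$ consists exactly of the points of least norm in $Z$, and it attracts every solution of (2.1) in $Z$.*

*Proof.* The first assertion is (2.3) with $q=0$. It shows that $T_z=\mathfrak pz\oplus\mathfrak kz$.

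Choose $X_i\in\mathfrak k$ so that the $X_iz$ form a basis of $\mathfrak kz$. Choose also a submanifold $Y\subset Z$ through $z$ with tangent space $\mathfrak pz$. Because $Z$ is closed, it is invariant under $e^X$ for $X\in\mathfrak g$. Thus

$$(s,y)\mapsto\exp\Big(\sum s_iX_i\Big)y$$

parametrizes a neighborhood of $z$ in $Z$. The norm depends only on $y$, and it has a nondegenerate minimum on $Y$ at $z$. So near $z$ the norm is at least $\|z\|$, with equality exactly on $M$.

It follows that each nonempty set $M_c=\{z\in M:\|z\|=c\}$ is compact and asymptotically stable for (2.1), with Lyapunov function $\|z\|^2-c^2$. Its domain of attraction is therefore open in $Z$. Every solution of (2.1) has nonincreasing norm, so it is bounded and approaches some $M_c$. The domains of attraction are thus disjoint open sets covering $Z$. Since $Z$ is connected, there is only one. Finally, the norm attains its minimum on $Z$, and does so at a point of $M$. ∎

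We now make this quantitative.

*Definition 2.4.* Let $R>0$ and $\kappa\ge1$. A subset of $D$ is *$(R,\kappa)$-regular* if at each of its points

$$\|x\|\le2R,\qquad\|Q'(x)\|\le\kappa/R,\qquad\|Q''(x)\|\le\kappa^2/R^2.$$

In proofs we rescale $x$ so that $R=1$. The product rule then gives, on a regular set,

$$(2.5)\qquad\|q'\|\le3\kappa,\qquad\|q''\|\le4\kappa^2,\qquad\|B'\|\le10\kappa^2.$$

A closed leaf is complete, so the geodesic $\gamma(s)=\exp_z(sv)$, $0\le s\le1$, exists for every $v\in T_z$. Its acceleration is normal and equals $Q'[\gamma']\gamma'$. If it lies in a regular set, Taylor's theorem gives

$$(2.6)\qquad\|\exp_zv-z-v\|\le\tfrac12\kappa\|v\|^2,$$

$$(2.7)\qquad\|q(\exp_zv)-q(z)-B(z)v\|\le\kappa\|q(z)\|\|v\|+4\kappa^2\|v\|^2.$$

For (2.7) we have used $q'v=Bv+Q'[v]q$, which follows from (2.2), and $\|(q\circ\gamma)''\|\le7\kappa^2\|v\|^2$.

The obstacle to a quantitative result would be a long shallow valley, in which the gradient is small and changes slowly. The next lemma excludes this by counting dimensions.

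**LEMMA 2.5.** *Let $Z$ be self-adjoint, and let $z\in Z$ lie in an $(R,\kappa)$-regular set. Let $T^0\subset T_z$ be the sum of the eigenspaces of $B(z)$ with eigenvalues in $[-\frac12,\frac12]$. If $q(z)\in T^0$ and $\|q(z)\|\le R/(40\kappa^2)$, then $q(z)=0$.*

*Proof.* Take $X,\sigma,u,A$ as in Lemma 2.2. By (2.5), $\|E\|\le11\kappa^2\|u\|$.

Let $\Pi$ project onto the sum of the eigenspaces in $T_z$ whose eigenvalues are at distance at least $1$ from $1+\sigma$. Let $Y$ be the restriction of $\Pi A$ to $T^0$. Arguing as in the $\sin\theta$ theorem of Davis and Kahan [6], we find from (2.4) that

$$\|Y\|\le\|(B-(1+\sigma)I)Y\|\le\|E\|+\tfrac12\|Y\|.$$

Thus $\|Y\|\le2\|E\|$. Since $q\in T^0$, (2.3) yields

$$(2.8)\qquad\|\Pi u\|\le\|(B-(1+\sigma)I)\Pi u\|=\|Yq\|\le22\kappa^2\|q\|\|u\|\le\tfrac{11}{20}\|u\|.$$

Write $T_z=T^-\oplus T^+$, corresponding to the eigenvalues $<1$ and $\ge1$.

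For $\sigma=1$ the range of $\Pi$ contains $T^-$. By (2.8), $\mathfrak pz\cap T^-=\{0\}$, and therefore

$$\dim\mathfrak pz\le\dim T^+.$$

For $\sigma=-1$ the range of $\Pi$ contains $T^+$, so $\mathfrak kz\cap T^+=\{0\}$. Both of these subspaces are orthogonal to $q$. This is true of $T^+$ because $q\in T^0$, and of $\mathfrak kz$ because $\langle Xz,q\rangle=\langle Xz,z\rangle=0$ for skew $X$. If $q\ne0$, it follows that

$$\dim\mathfrak kz\le\dim T_z-1-\dim T^+.$$

The two inequalities contradict $T_z=\mathfrak pz+\mathfrak kz$. ∎

We can now prove the main result.

**THEOREM 2.6.** *Let $Z$ be self-adjoint, let $z_0\in Z$, and put $\delta=\|q(z_0)\|$. Suppose that the part of $Z$ within distance $4\delta$ of $z_0$ is $(R,\kappa)$-regular, and that*

$$\delta\le\frac R{80\kappa^2}.$$

*Then a geodesic of length at most $4\delta$ joins $z_0$ to a point $z^*$ of least norm in $Z$. Moreover, $\|z_0\|^2-\|z^*\|^2\le40\delta^2$.*

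*Proof.* We shall find a nearby point to which Lemma 2.5 applies. Put

$$h(\lambda)=\frac{\lambda}{\max(\lambda^2,1/4)}.$$

This function is continuous and $|h|\le2$. Also, $1-\lambda h(\lambda)$ lies in $[0,1]$ and vanishes for $|\lambda|\ge\frac12$.

For $\xi\in T_{z_0}$ with $\|\xi\|\le4\delta$, let $\gamma(s)=\exp_{z_0}(s\xi)$. Let $\tau_\xi$ be parallel transport along $\gamma$ from $s=0$ to $s=1$. Consider the tangent field

$$w(s)=q(\gamma)-sB(\gamma)\gamma'.$$

Since $\gamma''$ is normal, $Qw'=-sQB'[\gamma']\gamma'$. Hence

$$\|w(1)\|\le\delta+5\kappa^2\|\xi\|^2\le\delta+80\kappa^2\delta^2\le2\delta.$$

The continuous map

$$\xi\mapsto-\tau_\xi^{-1}\,h\big(B(\gamma(1))\big)\,w(1)$$

therefore sends the ball $\|\xi\|\le4\delta$ into itself. By Brouwer's theorem it has a fixed point.

For this $\xi$, put $z^*=\gamma(1)$. At $z^*$ we have $\gamma'(1)=\tau_\xi\xi=-h(B)w(1)$, so

$$q(z^*)=w(1)+B\gamma'(1)=(I-Bh(B))\,w(1).$$

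Thus $q(z^*)\in T^0$ and $\|q(z^*)\|\le2\delta\le1/(40\kappa^2)$. Lemma 2.5 gives $q(z^*)=0$, and Lemma 2.3 shows that $z^*$ has least norm.

Along the geodesic, $\|B\|\le2+40\kappa^2\delta\le\frac52$. Integrating twice from $z^*$ gives $\|z_0\|^2-\|z^*\|^2\le\frac52(4\delta)^2$. ∎

**III. The Minimum Norm Iteration.** We first consider starting points that may be far from the solution set. For this we use the damped iteration

$$(3.1)\qquad x_{k+1}=x_k-t_k\big(G(x_k)+\beta q(x_k)\big),\qquad\beta>0.$$

The following counterpart of [3, Theorem 3.3] allows unbounded solution sets.

**THEOREM 3.1.** *Let $\mathfrak g$ be a linear space of matrices closed under transposition, and assume that $\operatorname{Null}F'(x)=\mathfrak gx$ for every $x\in D$. Suppose that, for some $\ell>\|F(x_0)\|$, the set $S=\{x\in D:\|F(x)\|\le\ell\}$ is closed in $\mathbb R^n$. Suppose also that some bounded set meets every leaf in $S$. Then there is $\bar t>0$ such that, whenever $0<\underline t\le t_k\le\bar t$, the sequence (3.1) is bounded. Each of its limit points is a least squares solution and has least norm in its leaf.*

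*Proof.* Give $\mathfrak g$ an inner product. Define $L(x):\mathfrak g\to\mathbb R^n$ by $L(x)X=Xx$, and put $\mu(x)=L(x)^Tx$, so that $\langle\mu(x),X\rangle=x^TXx$. Since $Q=LL^+$, we have $q=(L^+)^T\mu$ and $\mu=L^Tq$. Here $L^+$ is continuous because $L$ has constant rank.

The gradient of $x^TXx$ is $(X+X^T)x$, which lies in $\operatorname{Null}F'(x)$. Consequently

$$(3.2)\qquad\mu'G=0,\qquad\mu'q=2\mu.$$

Every leaf in $S$ is self-adjoint. By Lemma 2.3 and the hypothesis, the zeros of $\mu$ in $S$ lie in an open ball $\|x\|<r$. Hence there is $c>0$ with $\|\mu\|\ge c$ on $S\cap\{\|x\|=r\}$.

Let $x\in S$ with $\|x\|>r$. The solution of (2.1) from $x$ reaches the sphere of radius $r$ at some time $s$. By (3.2), $e^{-2s}\|\mu(x)\|\ge c$. Since $\|q(z)\|\le\|z\|$, we also have $r\ge e^{-s}\|x\|$. Thus

$$(3.3)\qquad\|x\|^2\le r^2\|\mu(x)\|/c.$$

Now put $V=\frac12\|F\|^2+\frac\alpha2\|\mu\|^2$, with $\alpha>0$ so small that $V(x_0)\le\frac12\ell^2$. By (3.3), the set $K=\{x\in D:V(x)\le\frac12\ell^2\}$ is compact. For $d=G+\beta q$, (3.2) gives

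$$V'^Td=\|F'F'^+F\|^2+2\alpha\beta\|\mu\|^2\ge c'\|d\|^2\quad\text{on }K,$$

for some $c'>0$. The inequality holds because $F'^+$ and $L^+$ are bounded on $K$.

Since $V''$ is bounded on a neighborhood of $K$, it follows as in [3, Theorem 2.6] that, for some $\bar t>0$,

$$V(x-td)\le V(x)-\tfrac12c't\|d\|^2,\qquad x\in K,\quad0<t\le\bar t.$$

The iterates therefore remain in $K$, and $d(x_k)\to0$. As $G$ and $q$ are orthogonal, both vanish at every limit point. Lemma 2.3 completes the proof. ∎

The map $\mu$ is the moment map of the group action, and (3.2) has two further consequences under the hypotheses of Theorem 3.1.

First, $\mu$ is constant along the continuous analogue of (1.1), as it is along gradient flows (compare [7]). A convergent trajectory in $S$ thus ends at a point of least norm in its leaf exactly when $\mu(x_0)=0$. For the continuous analogue, this identifies the nonlinear manifold of correct starting points discussed in [3].

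Second, the step $p=-G-\frac12q$ satisfies $\mu+\mu'p=0$. With $\beta_k=\frac12$, the iteration (1.2) therefore takes a Newton step for $\mu=0$, although it never forms $\mu$.

We turn to the number of steps, for which symmetry is needed only on the solution set. We make the following assumptions.

(A1) $Z$ is a self-adjoint leaf of least squares solutions.

(A2) The set $D_0$ of points within distance $R/\kappa$ of $\{z\in Z:\|z\|\le R\}$ lies in $D$ and is $(R,\kappa)$-regular, and $\|G''\|\le\kappa/R$ on $D_0$.

(A3) $\|G'-P\|\le\rho\le\frac12$ on $Z\cap D_0$.

(A4) The distance $e_0=\operatorname{dist}(x_0,Z)$ satisfies $e_0\le R/(4\kappa)$ and $\|x_0\|^2+24Re_0\le R^2$.

Under (A1), condition (A2) holds for all large $\kappa$ by compactness, so it serves to define the condition number. Since $G'[v]-Pv=(F'^+)'[v]F$, (A3) is a small residual condition, and it holds with $\rho=0$ if $F=0$ on $Z$. Condition (A4) holds for every nonzero $x_0\in Z$ with $R=\|x_0\|$, however far $x_0$ is from the minimum norm solutions.

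**LEMMA 3.2.** *Assume (A1)–(A3) with $R=1$. Let $z$ be a point of $Z$ nearest to $x$, and let $\beta>0$. Put*

$$e=\|x-z\|,\qquad x^+=x-G(x)-\beta q(x),\qquad v=-\beta Q(z)q(x),\qquad z_1=\exp_zv.$$

*If the ball about $z$ of radius $\max(e,\beta\|q(x)\|)$ lies in $D_0$, then*

$$(3.4)\qquad\|x^+-z_1\|\le\rho e+\tfrac12\kappa\big(e+\beta\|q(x)\|\big)^2.$$

*If also $\kappa e\le\frac14$, then $\frac38e\le\|G(x)\|\le2e$.*

*Proof.* We have $G(z)=0$ and $P(z)(x-z)=x-z$. By Taylor's theorem,

$$\|x-z-G(x)\|\le\rho e+\tfrac12\kappa e^2,$$

which gives the last assertion. Since $P(x)q(x)=0$, we also have $\|P(z)q(x)\|\le\kappa e\|q(x)\|$. Now write

$$x^+-z_1=(x-z-G(x))-\beta P(z)q(x)-(z_1-z-v),$$

and estimate the last term by (2.6). ∎

**THEOREM 3.3.** *There is an absolute constant $c_0>0$ with the following property. Assume (A1)–(A4). In (1.2), take $\beta_k=1/(48\kappa)$ until the first index $N$ at which*

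$$(3.5)\qquad\|q(x_N)\|+\kappa\|G(x_N)\|\le c_0R/\kappa^2,$$

*and take $\beta_k=\frac12$ for $k\ge N$. Then $N\le192\kappa^5/c_0^2$, and $x_k$ converges to a point $x^*$ of least norm in $Z$. For $j\ge0$:*

(a) $\|x_{N+j}-x^*\|\le(7/8)^jR$.

(b) *If $\rho=0$, then $\|x_{N+2j}-x^*\|\le2^{-2^j}R$.*

(c) *If $\rho=0$ and $\mathfrak gx\subset\operatorname{Null}F'(x)$ for all $x\in D$, then $\|x_{N+j}-x^*\|\le2^{-2^j}R$.*

*Proof.* Take $R=1$ and $c_0\le1$. All constants $C$, and all constants implied by $O(\cdot)$, are absolute.

*The steps before $N$.* Let $e=\operatorname{dist}(x,Z)$, and use the Lyapunov function

$$V(x)=\tfrac12\|x\|^2+12e.$$

Suppose that $V(x)\le\frac12$ and $\kappa e\le\frac14$, as is true at $x_0$. A nearest point $z$ then satisfies $\|z\|^2\le(\|x\|+e)^2\le2V(x)\le1$. So Lemma 3.2 applies with $\beta=1/(48\kappa)$. Writing $q=q(x)$, we obtain

$$e^+\le\tfrac34e+\kappa\beta^2\|q\|^2,$$

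and in particular $\kappa e^+\le\frac14$. Since $G$ is orthogonal to $q$,

$$\tfrac12\|x^+\|^2-\tfrac12\|x\|^2=-(\beta-\tfrac12\beta^2)\|q\|^2-x^TG+\tfrac12\|G\|^2\le-\tfrac34\beta\|q\|^2+\tfrac52e.$$

Combining the two estimates gives

$$V(x^+)\le V(x)-\tfrac12\beta\|q\|^2-\tfrac12e.$$

The conditions on $x$ therefore persist.

If (3.5) fails at $x$, then $\|q\|>c_0/(2\kappa^2)$ or $e>c_0/(4\kappa^3)$. In either case $V$ decreases by at least $c_0^2/(384\kappa^5)$. This proves the bound on $N$.

*One step with $\beta=\frac12$.* Let $z_N$ be a point of $Z$ nearest to $x_N$. The ball of radius $1/\kappa$ about $z_N$ lies in $D_0$. Consider a point $x$ within $1/(2\kappa)$ of $z_N$, with nearest point $z\in Z$, and set

$$a=\kappa^2\|q(z)\|,\qquad b=\kappa^3e,\qquad\Delta=a+32b.$$

Assume that $\Delta$ is below a small absolute constant. All points used in this step are within $C\Delta/\kappa^2$ of $x$, so they lie in that ball.

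By Theorem 2.6, $z=\exp_{z^*}\xi$ with $z^*\in M$ and $\|\xi\|\le4a/\kappa^2$. Put $B^*=B(z^*)$. Lemma 2.3 shows that $(B^*-2I)B^*=0$ and $\|B^*-2I\|\le2$. By (2.7) and (2.5),

$$\|q(z)-B^*\xi\|\le4\kappa^2\|\xi\|^2,\qquad\|B(z)-B^*\|\le40a.$$

Therefore

$$(3.6)\qquad\kappa^2\|(B(z)-2I)q(z)\|=O(a^2),\qquad\|B(z)\|\le3.$$

Let $\eta=\kappa^2\|q(x)-q(z)\|$, so that $\eta\le3b$. The vector $v$ of Lemma 3.2 differs from $-\frac12q(z)$ by at most $\eta/(2\kappa^2)$. From (2.7), (3.6) and (3.4),

$$\kappa^2\|q(z_1)\|\le\tfrac32\eta+O(\Delta^2),\qquad\kappa^3\|x^+-z_1\|\le\rho b+O(\Delta^2).$$

A point $z^+\in Z$ nearest to $x^+$ is within $2\|x^+-z_1\|$ of $z_1$. Since $\|q'\|\le3\kappa$, we conclude that

$$(3.7)\qquad a^+\le\tfrac32\eta+6\rho b+O(\Delta^2),\qquad b^+\le\rho b+O(\Delta^2).$$

Hence, for small $\Delta$,

$$(3.8)\qquad\Delta^+\le24b+C\Delta^2\le\tfrac78\Delta.$$

Also $\|x^+-x\|\le2e+\frac12\|q(x)\|\le\Delta/\kappa^2$.

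*Convergence.* By (3.5) and Lemma 3.2, $b_N\le3c_0$ and $a_N\le10c_0$. Choose $c_0$ small. By induction, (3.8) holds at every later step, and the total subsequent movement is at most $8\Delta_N/\kappa^2$. The iterates thus stay within $1/(2\kappa)$ of $z_N$ and converge, with $\|x_k-x^*\|\le8\Delta_k$. Since $\Delta_k\to0$, the limit lies in $M$. This proves (a).

If $\rho=0$, then (3.7) gives $b_{k+1}=O(\Delta_k^2)$, and (3.8) gives $\Delta_{k+2}\le C\Delta_k^2$. We may assume $C\ge8$ and $C\Delta_N\le\frac12$. This proves (b).

Under the hypothesis of (c), $\langle Xx,q(x)\rangle=\langle Xx,x\rangle$ throughout $D$. Differentiate at $z^*$ in a normal direction $\nu$. We find that $\langle Xz^*,q'\nu\rangle=0$ for all $X\in\mathfrak g$, so $Qq'\nu=0$. Differentiating $Qq=q$ gives $Pq'\nu=Q'[\nu]q=0$ as well. Hence $q'(z^*)P(z^*)=0$.

By (2.5), it follows that for $y$ between $z$ and $x$,

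$$\|q'(y)P(z)\|\le7\kappa^2(\|\xi\|+e)=O(\Delta).$$

So $\eta=O(\Delta^2)$, and (3.7) gives $\Delta_{k+1}\le C\Delta_k^2$. This proves (c). ∎

Each step uses one value of $F$ and one of $F'$. The rule for $\beta_k$ uses $R$ and $\kappa$, but no information about $\mathfrak g$.

The value $\frac12$ is forced. At $z^*\in M$, the derivative of the iteration map multiplies $\mathfrak pz^*$ by $1-2\beta$. For the original choice $\beta=1$ this factor is $-1$.

The example $F(u,v)=uv-1$ shows the effect. With $\beta=1$,

$$(u^+,v^+)=\frac{uv+1}{u^2+v^2}\,(v,u).$$

The ratio $u/v$ is inverted at every step, so from a positive starting point the iteration can converge only if $u_0=v_0$. With $\beta=\frac12$ and $\zeta=u+iv$, the iteration becomes

$$\zeta^+=\zeta/2+i/\zeta.$$

This is Newton's method for $\zeta^2=2i$, whose roots are the minimum norm solutions $\pm(1,1)$.

Finally, we show that connectedness and good conditioning cannot replace the symmetry. The argument hides a small depression, in the manner of Nemirovsky and Yudin [15].

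**THEOREM 3.4.** *There is an absolute constant $\kappa$ with the following property. For $n\ge3$, consider problems whose zero set is a compact leaf $Z$ containing $x_0$, and which satisfy (A2)–(A4) with $R=1$ and $\rho=0$. Let a deterministic or randomized method evaluate $F$ and its derivatives at no more than $j$ points. Then, on some such problem, its output is within $\frac14$ of a minimum norm solution with probability at most $(j+1)e^{-(n-1)/8}$.*

*Proof.* Fix a unit vector $x_0$. For a unit vector $\theta\perp x_0$, define on $\mathbb R^n\setminus\{0\}$

$$F_\theta(x)=\|x\|-1+\tfrac12\max\Big(\frac{2\theta^Tx}{\|x\|}-1,\,0\Big)^4.$$

The zero set is a radial graph over the unit sphere. It contains $x_0$, and its only point of least norm is $\theta/2$.

The radial derivative of $F_\theta$ is $1$. On $\frac14\le\|x\|\le2$, the function and its first three derivatives have absolutely bounded norms. The formulas

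$$P=\frac{\nabla F\,\nabla F^T}{\|\nabla F\|^2},\qquad G=\frac{F\,\nabla F}{\|\nabla F\|^2}$$

then give (A2) with an absolute $\kappa\ge4$.

Run the method on the function $\|x\|-1$, and choose $\theta$ independently and uniformly. For fixed $x\ne0$, the event $\theta^Tx\ge\frac12\|x\|$ has probability at most $e^{-(n-1)/8}$, by the spherical cap estimate [1, Lemma 2.2]. Suppose this event occurs at none of the evaluation points, nor at the output. Then the method runs identically on $F_\theta$, and its output is farther than $\frac14$ from $\theta/2$. Averaging over $\theta$ proves the theorem. ∎

We do not claim that the exponent $5$ in Theorem 3.3 is best possible. The number $\kappa$ can be large when $Z$ passes near a point where the rank drops, so the theorem does not give a polynomial time algorithm for arbitrary group orbits. The case in which the rank drops at the minimum norm solution itself is not covered here.

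**References**

1. K. BALL, "An elementary introduction to modern convex geometry," *Flavors of Geometry*, MSRI Publ., v. 31, 1997, pp. 1–58.
2. A. BEN-ISRAEL, "A Newton-Raphson method for the solution of systems of equations," *J. Math. Anal. Appl.*, v. 15, 1966, pp. 243–252.
3. P. T. BOGGS, "The convergence of the Ben-Israel iteration for nonlinear least squares problems," *Math. Comp.*, v. 30, 1976, pp. 512–522.
4. P. BÜRGISSER, C. FRANKS, A. GARG, R. OLIVEIRA, M. WALTER & A. WIGDERSON, "Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes," *Proc. FOCS*, 2019; arXiv:1910.12375.
5. S. L. CAMPBELL, P. KUNKEL & K. BOBINYEC, "A minimal norm corrected underdetermined Gauss-Newton procedure," *Appl. Numer. Math.*, v. 62, 2012, pp. 592–605.
6. C. DAVIS & W. M. KAHAN, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, v. 7, 1970, pp. 1–46.
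7. S. S. DU, W. HU & J. D. LEE, "Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced," *Proc. NeurIPS*, 2018; arXiv:1806.00900.
8. J. ERIKSSON, P.-Å. WEDIN, M. E. GULLIKSSON & I. SÖDERKVIST, "Regularization methods for uniformly rank-deficient nonlinear least-squares problems," *J. Optim. Theory Appl.*, v. 127, 2005, pp. 1–26.
9. C. FRANKS & P. REICHENBACH, "Barriers for recent methods in geodesic optimization," *Proc. Computational Complexity Conference*, 2021; arXiv:2102.06652.
10. G. H. GOLUB & V. PEREYRA, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, v. 10, 1973, pp. 413–432.
11. U. HELMKE & J. B. MOORE, *Optimization and Dynamical Systems*, Springer, London, 1994.
12. H. HIRAI, H. NIEUWBOER & M. WALTER, "Interior-point methods on manifolds: theory and applications," *Proc. FOCS*, 2023; arXiv:2303.04771.
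13. G. KEMPF & L. NESS, "The length of vectors in representation spaces," *Algebraic Geometry*, Lecture Notes in Math., v. 732, Springer, 1979, pp. 233–243.
14. B. KOSTANT, "Holonomy and the Lie algebra of infinitesimal motions of a Riemannian manifold," *Trans. Amer. Math. Soc.*, v. 80, 1955, pp. 528–542.
15. A. S. NEMIROVSKY & D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
16. F. PES & G. RODRIGUEZ, "A doubly relaxed minimal-norm Gauss-Newton method for underdetermined nonlinear least-squares problems," *Appl. Numer. Math.*, v. 171, 2022, pp. 233–248.
17. R. W. RICHARDSON & P. J. SLODOWY, "Minimum vectors for real reductive algebraic groups," *J. London Math. Soc.* (2), v. 42, 1990, pp. 409–429.
18. P. ZILBER & B. NADLER, "GNMR: a provable one-line algorithm for low rank matrix recovery," *SIAM J. Math. Data Sci.*, v. 4, 2022, pp. 909–934.
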